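# Exact Coordinate Descent Solves Phase Retrieval from the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract**—Coordinate descent (CD) for phase retrieval minimizes a quartic least squares loss exactly along one real coordinate at a time. The recovery theorem of Zeng and So covers the randomized rule with a restricted step, started close to the signal. We analyze the unrestricted method for a signal of length $N$ and $M$ noiseless complex Gaussian measurements. For $M\ge CN\log N$, we prove that randomized and greedy CD reach accuracy $\epsilon$ in $O(N\log(1/\epsilon))$ updates from every point whose loss lies a fixed amount below the saddle level. This order of sample size is necessary. Geometric convergence is also proved for cyclic CD. We then show that no initial estimate is needed: for $M\ge CN\log^9N$, a single cyclic sweep started at zero ends below the saddle level with high probability. Exact coordinate updates alone therefore recover any fixed signal in $O(MN\log(1/\epsilon))$ operations, without a stepsize or an eigenvector computation.

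## I. Introduction

In phase retrieval one reconstructs a vector $x\in\mathbb C^N$ from the squared moduli of $M$ linear measurements. The problem arises in optics, crystallography and other fields where detectors record only intensity [2]. For Gaussian measurements it can be solved by semidefinite programming [3], but the lifted problem has $N^2$ unknowns.

Nonconvex methods avoid lifting. Wirtinger flow [4] applies gradient descent to the least squares loss after a spectral initialization, and succeeds with $O(N\log N)$ samples. Its iteration count was reduced to $O(\log N\log(1/\epsilon))$ for real data in [6]. Truncating the gradient gives $O(N)$ samples and $O(\log(1/\epsilon))$ iterations [5].

Later work asked whether the initialization can be omitted. With enough samples the loss has no spurious local minimum [7]–[9]. For real data, randomly initialized gradient descent needs $O(\log N+\log(1/\epsilon))$ passes over $M\ge CN\log^{13}M$ samples [10]. Online stochastic gradient descent on the amplitude loss, with fresh samples, converges from arbitrary starts [11]. Randomly initialized message passing is studied in [12].

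Much less is known about CD, which Zeng and So [1] proposed with cyclic, randomized and greedy rules (CCD, RCD and GCD). Their Theorem 2 concerns RCD started near $x$, with each step limited to $2\eta$ times the partial derivative. The value of $\eta$ supplied by [4] is of order $1/N$ for the normalized loss, and the resulting bound is at best $O(N^2\log(1/\epsilon))$ updates. Their Remarks 4 and 5 leave open the unrestricted step and the other two rules. Related results treat a two-block reformulation locally [13], asymptotic saddle avoidance for small coordinate gradient steps [14], [15], and exact coordinate search for eigenvalue problems [16]. They give no recovery time for the algorithms of [1].

Our contributions are the following.

- (i) With $O(N\log N)$ samples, unrestricted RCD and GCD need $O(N\log(1/\epsilon))$ updates from every point of a large sublevel set. This set contains the spectral initializer (Theorem 1 and Corollary 1).
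- (ii) CCD also converges geometrically, provided no single entry dominates $x$ (Theorem 1).
- (iii) The order $N\log N$ in Theorem 1 cannot be reduced (Proposition 1).
- (iv) With $O(N\log^9N)$ samples, one cyclic sweep from the origin enters the sublevel set. This gives recovery without initialization in a number of passes independent of $N$ (Theorem 2, the main result).

Section II describes the model and the algorithms. Section III proves (i)–(iii), Section IV proves (iv), and Section V concludes.

The imaginary unit is $\mathrm j$, and $(\cdot)^*$ and $(\cdot)^H$ denote conjugate and conjugate transpose. On $\mathbb C^N$ and $\mathbb C$ we use the Euclidean norm and the real inner product $p\cdot q=\mathrm{Re}(p^Hq)$, which also defines gradients. The vector $x_I$ agrees with $x$ on the index set $I$ and vanishes elsewhere. Operations on $y\in\mathbb C^M$ are entrywise, $\langle y\rangle$ is the mean of the entries, and $\|y\|_p=\langle|y|^p\rangle^{1/p}$ is a *normalized* norm. The symbols $C$, $O(\cdot)$ and $\lesssim$ involve absolute constants unless a subscript shows a dependence. Throughout, $N\ge2$ and $L=\log M$.

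## II. CD for Phase Retrieval

### A. Problem Formulation

Let $A\in\mathbb C^{M\times N}$ have independent $\mathcal{CN}(0,1)$ entries and rows $a_m^H$. Fix $x\neq0$, put $v=Ax$, and observe $b=|v|^2$. The algorithms commute with scaling, so we take $\|x\|=1$. The loss and its gradient are
$$F(z)=\langle(|Az|^2-b)^2\rangle,\qquad \nabla F(z)\cdot d=\mathrm{Re}\langle\psi(Az)^*Ad\rangle,$$
where $\psi(u)=4(|u|^2-b)u$. Write
$$\sigma(z)=\|z\|^2-\tfrac12,\qquad c(z)=x^Hz,\qquad \tau(z)=\|z\|^2-|c(z)|^2 .$$
The expected loss is
$$P(z)=\tfrac32+2\sigma^2-2|c|^2=2(\|z\|^2-1)^2+2\tau,\qquad \nabla P(z)=8\sigma z-4cx. \tag{1}$$
Its saddle points have $c=\sigma=0$, so we call $3/2$ the *saddle level*. We set $R=F-P$. The recovery error satisfies
$$\mathrm{dist}^2(z):=\min_\phi\|z-e^{\mathrm j\phi}x\|^2=\tau+(1-|c|)^2\lesssim P(z). \tag{2}$$

### B. Outline of CD

There are $2N$ real coordinate directions, $e_n$ and $\mathrm je_n$ for $1\le n\le N$. Update $k$ selects a direction $w_k$ and sets
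$$z^k=z^{k-1}+\alpha_kw_k,\qquad \alpha_k\in\arg\min_{\alpha\in\mathbb R}F(z^{k-1}+\alpha w_k).$$
In a tie we take the largest minimizer. The selection rules are as follows.

- CCD repeats a fixed ordering of the directions. The ordering $e_1,\mathrm je_1,e_2,\mathrm je_2,\dots$ is called *interleaved*.
- RCD draws directions independently and uniformly.
- GCD maximizes $|\nabla F(z^{k-1})\cdot w|$.

A *cycle* is $2N$ updates. A CCD or RCD update costs $O(M)$ operations and the solution of one cubic equation [1].

## III. Convergence Analysis

### A. Preliminary Estimates

Define
$$V_n=\mathrm{span}_{\mathbb C}(x,e_1,\dots,e_n),\qquad\delta_n=\sqrt{nL/M},\qquad\delta=\delta_N,$$
$$\mathcal K=\{z:\|z\|\le2,\ \|Az\|_4\le3\}.$$
Let $\mathcal Y$ consist of the vectors $e_n$ and the normalized nonzero vectors $x_I$, where $I$ is an interval. Let $\Delta(p_1,\dots,p_4)$ be the difference between $\langle\prod_iAp_i\rangle$, with any two factors conjugated, and the corresponding Gaussian moment.

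We assume $M\ge CN\log N$ with $C$ large. Thus $\delta$ is as small, and $M$ as large, as required.

*Lemma 1:* With probability at least $1-M^{-10}$, the following hold for all $n$, all $y\in\mathcal Y\cap V_n$, all $z,z'\in\mathcal K\cap V_n$, and all unit $d,d'\in V_n$.

- (a) $\|Ad\|_2\lesssim1$, $\ \|Ad\|_4^2\lesssim1+N/\sqrt M$, and $\|Ay\|_\infty\le C_0\sqrt L$.
- (b) $\langle(a_m^HXa_m)^2\rangle\ge(1-C\delta)\,\mathbb E(a^HXa)^2$ for every Hermitian $X$ of rank at most two.
- (c) $|\Delta(y,y,d,d')|\lesssim\delta_n$.
- (d) The set $S(z)=\{m:|a_m^Hz|>C_0\sqrt L\}$ satisfies $\|1_{S(z)}Ad\|_2\lesssim\sqrt{n/M}$.
- (e) If $NL^3\le M$, then $|\Delta(y,z,z',d)|\lesssim\delta_n$.

*Proof:* We use standard Gaussian and net estimates [17]. The $\ell_2\to\ell_2$ and $\ell_2\to\ell_4$ norms of $A$ are $O(\sqrt M)$ and $O(M^{1/4}+\sqrt N)$. Together with a union bound over $\mathcal Y$, this gives (a). Below, a *fine net* has mesh $M^{-10}$. Its log-cardinality is $O(L)$ per real dimension, and (a) makes the discretization error negligible.

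For (b), take $\|X\|_F=1$. The variable $(a^HXa)^2$ is nonnegative, with mean in $[1,3]$ and bounded second moment. Its sample mean falls $t$ below its expectation with probability at most $e^{-Mt^2/C}$. Let $t$ be a large multiple of $\delta$ and use a fine net.

For (d), a union bound shows that, for every nonempty row set $S$, the submatrix $A_S$ restricted to $V_n$ has squared norm at most $C(n+|S|L)$. For $S=S(z)$ this gives $C_0^2|S|L\le4C(n+|S|L)$. Hence $|S|L\le n$ when $C_0$ is large, and (d) follows.

For (c) and (e), clip two of the four factors to modulus $C_0\sqrt L$. For fixed vectors of bounded norm, this changes the expectation by $O(M^{-10})$. The $k$th absolute moment of the clipped product is at most $Ck!(CL)^{k-2}$ for $k\ge2$. By Bernstein's inequality, its deviation is $O(\sqrt{s/M}+sL/M)$ with probability at least $1-4e^{-s}$.

In (c), clip the factors $Ay$, which changes nothing by (a). Use $1/4$-nets for $d,d'$ and $s=C(n+L)$. In (e), clip $Az$ and $Az'$, and use fine nets and $s=CnL$. Undoing the clipping costs at most
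$$2\|Ay\|_\infty\|Az\|_4\|Az'\|_4\|1_{S(z)\cup S(z')}Ad\|_2\lesssim\delta_n.\qquad\square$$

We work on this event. By (b) and (c), $F\ge(1-C\delta)P$ and $F(0)=2+O(\delta)$. Every $z$ with $F(z)\le9/4$ therefore has $\|z\|\le2$ and $\|Az\|_4^2\le\sqrt{F(z)}+\|b\|_2\le3$. This applies to all iterates below. Expanding $R$ gives two further consequences.

- **(R1)** For $\|z\|\le2$, the coefficients of degree at least two of the quartic $t\mapsto R(z+te_n)$, $t\in\mathbb C\cong\mathbb R^2$, are $O(\delta)$ and are $O(\delta)$-Lipschitz in $z$. On $V_n$, $\delta$ can be replaced by $\delta_n$.
- **(R2)** If $NL^3\le M$ and $y\in\mathcal Y\cap V_n$, then $z\mapsto\nabla R(z)\cdot e^{\mathrm j\phi}y$ is $O(\delta_n)$ and $O(\delta_n)$-Lipschitz on $\mathcal K\cap V_n$.

*Lemma 2:* Let $F(z)\le9/4$, let $z^+=z+\alpha w$ be an exact update with $w\in\{e_n,\mathrm je_n\}$, and let $D=F(z)-F(z^+)$. Then
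$$D\gtrsim(\nabla F(z)\cdot w)^2, \tag{3}$$
$$D=2(\sigma(z^+)-\sigma(z))^2+\alpha^2\big(4\sigma(z^+)-2|x_n|^2+O(\delta)\big), \tag{4}$$
$$2|x_n|^2\le4\sigma(z^+)+O(\delta). \tag{5}$$
If $z\in V_n$, then $\delta$ can be replaced by $\delta_n$.

*Proof:* The derivative $g=\nabla F(z)\cdot w$ is bounded, by Hölder's inequality. By (R1), $F(z+sw)\le F(z)+gs+Cs^2$ for $|s|\le1$. Taking $s$ to be a small multiple of $-g$ proves (3).

Let $z_-$ be $z$ with its $w$-coordinate set to zero, and let $\varphi(s)=F(z_-+sw)$. By (1) and (R1), the coefficients of $s^4,s^3,s^2$ are
$$2+O(\delta),\qquad O(\delta),\qquad 4\sigma(z_-)-2|x_n|^2+O(\delta). \tag{6}$$
If $t$ is the selected minimizer, then $\varphi'(t)=0$. For $|s|\le3$ it follows that
$$\varphi(s)-\varphi(t)=(s-t)^2\big[2(s+t)^2+4\sigma(z^+)-2|x_n|^2+O(\delta)\big].$$
Taking $s=z\cdot w$ gives (4). The bracket is a nonnegative polynomial in $s$, and taking $s=-t$ gives (5). $\square$

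The next lemma is a Polyak–Łojasiewicz inequality. As in [4], [7], heavy-tailed terms need to be bounded only from below.

*Lemma 3:* Let $0<\gamma<3/2$ and $M\ge C_\gamma N\log N$. If $F(z)\le3/2-\gamma$, then $|c(z)|^2\ge\gamma/4$ and $\|\nabla F(z)\|^2\gtrsim_\gamma F(z)$.

*Proof:* We have $P(z)\le3/2-\gamma/2$, so (1) gives the first claim. Rotate the phase of $x$ so that $c>0$, and put
$$h=z-x/c,\qquad r=|Az|^2-b,\qquad s=\mathrm{Re}\big(v^*A(z-cx)\big)/c.$$
Then $\nabla F(z)\cdot h=4\langle r(r-s)\rangle$. The Gaussian moments are $\mathbb Er^2=P$, $\mathbb Ers=\tau\le P/2$ and $\mathbb Es^2=\tau/(2c^2)$.

Write $r(r-s)=(r-s/2)^2-s^2/4$. Lemma 1(b) applies to the first square, which comes from a Hermitian form on $\mathrm{span}(z,x)$. Lemma 1(c) applies to the second. Thus
$$\langle r(r-s)\rangle\ge P/2-C\delta P/c^2\ge P/4.$$
Also $F\le2\langle r(r-s)\rangle+\langle s^2\rangle$ and $\langle s^2\rangle\lesssim_\gamma P$. Hence $F\lesssim_\gamma\nabla F\cdot h$. Finally, $\|h\|^2=\tau+(1-c^2)^2/c^2\lesssim_\gamma P\lesssim F$, and Cauchy–Schwarz finishes the proof. $\square$

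### B. Convergence to Global Minimum Below the Saddle Level

*Theorem 1:* For each $0<\gamma<3/2$ there are $C_\gamma,\rho_\gamma,\vartheta_\gamma>0$ with the following property. If $M\ge C_\gamma N\log N$, then with probability at least $1-M^{-10}$ the statements below hold for every $z^0$ with $F(z^0)\le3/2-\gamma$.

(i) RCD satisfies
$$\mathbb E\,\mathrm{dist}^2(z^k)\lesssim\mathbb EF(z^k)\le(1-\rho_\gamma/N)^kF(z^0),$$
where the expectation is over the directions. GCD satisfies the same bound without expectations.

(ii) For $0<\epsilon\le1/2$, CCD has $\mathrm{dist}^2\le\epsilon$ after $C_\gamma\log^2N\,\big(N^2/M+\log(1/\epsilon)\big)$ cycles in each of these cases:

1. The ordering is arbitrary, $F(z^0)\le1/50$, and $\max_n|x_n|^2\le3/4$.
2. The ordering is interleaved, $\max_n|x_n|^2\le\vartheta_\gamma$, and $M\ge C_\gamma N\log^3N$.

*Proof:* The iterates stay in the sublevel set. Both the mean and the maximum of $(\nabla F\cdot w)^2$ over the directions are at least $\|\nabla F\|^2/(2N)$. So (i) follows from (2), (3) and Lemma 3, as in [18].

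For (ii), call $2N$ consecutive updates *stiff* if each satisfies $D\gtrsim_\gamma\alpha^2$. Label their iterates $z^0,\dots,z^{2N}$. For two of these iterates, with images $u,u'$ under $A$ and residuals $r,r'$,
$$|\psi(u)-\psi(u')|\lesssim(b+|r|+|r'|)|u-u'|.$$
By Lemma 1(a) and (c), $\nabla F$ is $\Lambda$-Lipschitz on the iterates, with $\Lambda^2\lesssim1+F(z^0)N^2/M$.

We use a dyadic decomposition, a nonlinear counterpart of the triangular truncation bound in [19]. The binary expansion of $k$ partitions $(0,k]$ into dyadic intervals. For such an interval $I=(s,s']$, let $I^+$ be the set of $k$ whose partition uses $I$. Each $I^+$ is an interval, and these sets are disjoint for distinct $I$ of equal length. For any map $G$,
$$G(z^k)=G(z^0)+\sum_{I=(s,s']:\,k\in I^+}\big(G(z^{s'})-G(z^s)\big). \tag{7}$$
Take $G=\nabla F$ and use $\nabla F(z^k)\cdot w_k=0$. Each dyadic length contributes at most $\Lambda\|z^{2N}-z^0\|$ to $\|\nabla F(z^0)\|$. By Lemma 3, a stiff run therefore satisfies
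$$F(z^0)-F(z^{2N})\gtrsim_\gamma\frac{F(z^0)}{\log^2N\,(1+F(z^0)N^2/M)}. \tag{8}$$
Treating the ranges $F\ge M/N^2$ and $F<M/N^2$ separately gives the stated count, provided such a decrease occurs in every two cycles.

In case 1, (1) gives $\sigma\ge0.39$ at all iterates. By (4), every cycle is stiff.

In case 2, let $\vartheta=\vartheta_\gamma$ be small. We claim that every cycle produces an iterate with $\sigma\ge2\vartheta$. Otherwise (5) gives $|\sigma(z^k)|\le2\vartheta$ for $1\le k\le2N$. Rotate $x$ so that $c_0=c(z^0)>0$. Choose $y=x_{\le n}$ with $\beta^2=\|y\|^2\in[10^{-4}\gamma,\,2\cdot10^{-4}\gamma]$, and put $y_k=y\cdot w_k$. For $k\le2n$ we have $|c(z^k)-c_0|\le4\beta\le c_0/8$. Then (1) gives
$$\sum_{k\le2n}y_k\nabla P(z^k)\cdot w_k\le32\vartheta\beta-2c_0\beta^2\le-c_0\beta^2.$$
The restriction of $y$ to an interval of real coordinates is an orthogonal sum of at most three multiples of vectors in $\mathcal Y$. Thus (7), (R2) and Cauchy–Schwarz bound the corresponding sum for $R$ by $O(\delta\log N)$. The two sums add to zero, which is impossible when $M\ge C_\gamma N\log^3N$. This proves the claim.

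If two cycles decrease $F$ by more than $\vartheta^3/64$, the required decrease holds. Otherwise, start at an iterate of the first cycle with $\sigma\ge2\vartheta$. By (4) and (5), one update changes $\sigma$ by at most $\vartheta/2$. While $\sigma\ge\vartheta$, (4) gives $D\ge\vartheta\alpha^2$. Over at most $2N$ such updates the displacement is at most $\vartheta/8$, so $\sigma\ge3\vartheta/2$. By induction, the next $2N$ updates are stiff and (8) applies. $\square$

*Corollary 1:* Let $z^0$ be the spectral initializer of [1], [4]: a leading eigenvector of $Y=\langle b_ma_ma_m^H\rangle$ with squared norm $N\sum_m b_m/\sum_m\|a_m\|^2$. If $M\ge CN\log N$, then $F(z^0)\le1/50$ with probability $1-O(M^{-10})$.

*Proof:* Put $\nu^2=(N+L)/M$. Lemma 1(c) gives $\|Y-I-xx^H\|\lesssim\delta$. Scalar concentration and conditioning on $v$ give $\|z^0\|=1+O(\nu)$ and $\|Yx-2x\|\lesssim\nu$. By the Davis–Kahan theorem, $h=z^0-e^{\mathrm j\phi}x$ has norm $O(\nu)$ for some $\phi$.

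Following [6], let $z^{(m)}$ be a unit leading eigenvector of $Y$ with its $m$th summand deleted, chosen independently of $a_m$. Then $|a_m^Hz^{(m)}|\lesssim\sqrt L$ and $\|a_m\|^2\lesssim N+L$ for all $m$, with the required probability. Davis–Kahan gives
$$|a_m^Hz^0|\lesssim|a_m^Hz^{(m)}|\big(1+b_m\|a_m\|^2/M\big)\lesssim\sqrt L.$$
Hence $F(z^0)\lesssim L\|Ah\|_2^2\lesssim L\nu^2$, which is small. $\square$

*Remark 1:* Our hypothesis on $z^0$ concerns its loss, whereas [1] assumes a bound on its distance to $x$. Corollary 1 shows that Theorem 1 covers the initialization used there.

### C. Necessity of the Sample Size

For real data, local convexity is known to fail below order $N\log N$ [20]. For complex data, a winding argument produces spurious fixed points of CD. Lemma 1 is not used here.

*Proposition 1:* Suppose $CN\le M\le C^{-1}N\log N$ and $\max_n|x_n|^2\le3/4$. With probability tending to one as $N\to\infty$, some $z$ with $0<F(z)\lesssim L/N$ is left unchanged by every exact coordinate update.

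*Proof:* By the lower isometry bound of [3], for $M\ge CN$ we have, with probability tending to one, $\langle|a_m^HXa_m|\rangle\gtrsim\|X\|_F$ for all Hermitian $X$ of rank at most two. In particular, $F\gtrsim\mathrm{dist}^2$.

Let $m$ maximize $b_m$. Let $a$ be the component of $a_m$ orthogonal to $x$, and put $y=a/\|a\|^2$. With probability tending to one, $L/2\le b_m\le2L$ and $\|y\|^2\le2/N$. Consider the loop
$$z_\phi=x+(e^{\mathrm j\phi}-1)v_my.$$
Its $m$th residual is zero. Given $v$ and $a_m$, the other entries of $Ay$ are independent $\mathcal{CN}(0,\|y\|^2)$ variables. By the law of large numbers, the loop lies in $\Omega=\{F\le C'L/N\}$ with probability tending to one.

For $C$ large, $C'L/N<b_m^2/M$. Thus neither $a_m^Hz$ nor $x^Hz$ vanishes on $\Omega$. Their ratio winds once around zero along the loop. If all stationary points in the compact set $\Omega$ had $F=0$, gradient flow would deform the loop within $\Omega$ into an arbitrarily small sublevel set. There the ratio is close to $v_m$ and has winding number zero, a contradiction.

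So $\Omega$ contains a stationary point $z$ with $F(z)>0$. For $w\in\{e_n,\mathrm je_n\}$, put $X=zw^H+wz^H+\alpha ww^H$. Stationarity gives
$$F(z+\alpha w)-F(z)=\alpha^2\big[\langle(a_m^HXa_m)^2\rangle+2\langle(|Az|^2-b)|Aw|^2\rangle\big].$$
Here $\|X\|_F^2\ge2(\|z\|^2-|z_n|^2)\ge1/4$. Since $\max_n\|Ae_n\|_4\lesssim1$ with probability tending to one, the second term is $O(\sqrt{L/N})$. Hence $\alpha=0$ is the unique minimizer. $\square$

## IV. Convergence from the Origin

We now assume $M\ge CN\log^9N$, so that $NL^9/M$ is as small as required. Small absolute constants $\varepsilon_0$ and $\varepsilon_1$ are fixed in this order, and $C$ is chosen last. Implied constants in Sections IV-A and IV-B do not depend on them.

The first update from zero lands near or below the saddle level. We show that the rest of the cycle is unlikely to remain near that level, because two runs on slightly different data cannot both do so. Comparing two runs near a saddle is an idea of Jin *et al.* [21]. Here the perturbation is applied to the data, and only in the proof.

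### A. Structure of the First Cycle

Let $z^0=0,z^1,\dots,z^{2N}=z$ be the first interleaved cycle. Thus $z^k$ is the truncation of $z$ to its first $k$ real coordinates. When $k$ and $n$ occur together, $n=\lceil k/2\rceil$. Put
$$t_k=z\cdot w_k,\qquad \xi_k=x^Hw_k,\qquad\sigma_k=\sigma(z^k),\qquad c_k=c(z^k).$$
Then $\sigma_k=\sigma_{k-1}+t_k^2$ and $c_k=c_{k-1}+\xi_kt_k$. Exact minimization gives
$$8\sigma_kt_k-4c_k\cdot\xi_k+E_k(z)=0,\qquad E_k(z):=\nabla R(z^k)\cdot w_k. \tag{9}$$
The first update minimizes an even quartic. By (6),
$$\sigma_1=|x_1|^2/2+O(\delta_1),\qquad F(z^1)\le3/2-2\sigma_1+O(\delta). \tag{10}$$

Our aim is to prove that $\sigma_{2N}>\varepsilon_0$ with high probability. If some $|x_n|^2>3\varepsilon_0$, this follows from (5). We therefore assume $\max_n|x_n|^2\le3\varepsilon_0$ until the end of Section IV-B.

Let $n_0$ be a sufficiently large constant multiple of $L$, rounded up. Let $n_1$ and $n_2$ be the first indices at which $\|x_{\le n}\|^2$ reaches $1/4$ and $1/2$. For $n\le n_2$, decompose
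$$e_n=p_n+\frac{x_n^*}{\|x_{\ge n}\|^2}\,x_{\ge n}. \tag{11}$$
Here $\|x_{\ge n}\|^2\ge1/2$, $p_n\perp V_{n-1}$ and $1/2\le\|p_n\|^2\le1$.

Let $\mathcal G_n$ be generated by $v,Ae_1,\dots,Ae_n$. Then $z^{2n}$ is $\mathcal G_n$-measurable, and $Ap_n$ is independent of $\mathcal G_{n-1}$. For each $\mathcal G_{n-1}$-measurable $Y\in\mathbb C^M$, with probability at least $1-M^{-20}$,
$$|\langle Y^*Ap_n\rangle|\lesssim\|Y\|_2\sqrt{L/M}. \tag{12}$$

Call $l$ *regular* if $n_0<l\le n_2$ and $|x_l|^2\le\sigma_{2l-2}$. Let $\hat z_{l,m}$ be the value that entry $l$ would receive from its two updates, starting at $z^{2l-2}$, if summand $m$ were deleted from $F$. The following events hold jointly with probability $1-O(M^{-10})$.

- **(E1)** Lemma 1 holds, and (12) holds for $Y=\psi(Az^{2n-2})$ and all $n\le n_2$.
- **(E2)** $\|\psi(Ae_1/\sqrt2)\|_1\gtrsim1$.
- **(E3)** For $n_0\le n\le n_2$, at least $n/4$ indices $2\le l\le n$ satisfy $|\nabla F(z^{2l-2})\cdot e_l|\gtrsim\|\psi(Az^{2l-2})\|_2/\sqrt M$.
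- **(E4)** For all $m$ and $n\le n_2$, with sums over regular $l\le n$: if $\sum|\hat z_{l,m}|^2\le9$, then $|\sum\hat z_{l,m}[Ap_l]_m|\lesssim\sqrt L$.

In (E2), the entries are independent, and each exceeds a positive constant in modulus with probability bounded below. In (E3), the derivative is Gaussian given $\mathcal G_{l-1}$, with variance $\|p_l\|^2\|\psi(Az^{2l-2})\|_2^2/(2M)$. Each inequality thus has conditional probability at least $3/4$, and Azuma's inequality applies. In (E4), reveal $[Ap_l]_m$ after $\mathcal G_{l-1}$ and the other entries of $Ap_l$. Its coefficient is then known, so the Gaussian martingale tail bound applies.

Let $\mathcal B$ be the set of matrices for which (E1)–(E4) hold and $\sigma_{2N}\le\varepsilon_0$. We call these runs *slow*.

*Lemma 4:* On $\mathcal B$, $\|\psi(Az^k)\|_1\gtrsim1$ for $1\le k\le2N$, and $\sigma_{2n}\gtrsim(n/M)^{1/3}$ for $n_0\le n\le n_2$.

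*Proof:* Each $z^k$ with $k\ge1$ is within $O(\sqrt{\varepsilon_0})$ of $\pm e_1/\sqrt2$. By Hölder's inequality, $z\mapsto\psi(Az)$ is $O(1)$-Lipschitz from $\mathcal K$ to $\|\cdot\|_1$. The first claim now follows from (E2).

For $2\le l\le n$, stationarity in update $2l-1$, together with (5) and (6), gives
$$|\nabla F(z^{2l-2})\cdot e_l|\lesssim|t_{2l-1}|(|\sigma_{2n}|+\delta_n).$$
Also $\sum_{k=2}^{2n}t_k^2\lesssim|\sigma_{2n}|+\delta_n$. Summing squares and using (E3) gives $n/M\lesssim(|\sigma_{2n}|+\delta_n)^3$. The second claim follows, since $\delta_n$ is an arbitrarily small multiple of $(n/M)^{1/3}$ and $\sigma_{2n}\ge-O(\delta_1)$. $\square$

*Lemma 5:* On $\mathcal B$, $\|Az^{2n}\|_\infty\lesssim L$ for $n\le n_2$.

*Proof:* Since $M$ is large, by induction we may assume $\|Az^{2l}\|_\infty\le L^{7/6}$ for $l<n$. Fix $m$ and split $\sum_{l\le n}z_l[Ae_l]_m$ into three parts. The indices $l\le n_0$ contribute $O(\sqrt{n_0L})=O(L)$.

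For nonregular $l>n_0$ we have $\sigma_{2l}\le|x_l|^2+|z_l|^2$. Summing over these indices and using Lemma 4,
$$\sum|z_l|\le\Big(\sum\frac{\sigma_{2l}-\sigma_{2l-2}}{\sigma_{2l}}\Big)^{1/2}\Big(\sum\big(|x_l|^2+|z_l|^2\big)\Big)^{1/2}\lesssim\sqrt L.$$
They too contribute $O(L)$.

Let $l$ be regular, and write $s=\sigma_{2l-2}$. On $\mathbb R^2$, the Hessian of $t\mapsto F(z^{2l-2}+te_l)$ is
$$(8s+8|t|^2-4|x_l|^2)I+16tt^T+O\big(\delta_l(1+|t|^2)\big).$$
By Lemma 4, both eigenvalues are comparable to $s+|t|^2$. The minimizer in $\mathrm{Im}\,t$ is therefore an $O(1)$-Lipschitz function of $\mathrm{Re}\,t$. Moreover, at distance $d$ from the minimizer on a coordinate line, the derivative has modulus $\gtrsim sd+d^3$.

Deleting summand $m$ changes the gradient by $O(L^4(1+|t|^3)/M)$. Applying the preceding facts to the two updates gives $|z_l-\hat z_{l,m}|\lesssim L^4/(Ms)$. Summed over regular $l\le n$, these errors are $O(L^4(N/M)^{2/3})$, hence at most $1$. Thus (E4) applies. By (11) and Lemma 1(a), the regular indices contribute
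$$O(\sqrt L)\Big(1+\sum|z_l-\hat z_{l,m}|+\sum|z_l||x_l|\Big)=O(\sqrt L).\qquad\square$$

Write $w_k=\iota e_n$ with $\iota\in\{1,\mathrm j\}$. Since $\nabla P(z^{2n-2})\in V_{n-1}$, (11) gives
$$E_k(z)=\nabla F(z^{2n-2})\cdot\iota p_n+\nabla R(z^{2n-2})\cdot\frac{\iota x_n^*x_{\ge n}}{\|x_{\ge n}\|^2}+\big[\nabla R(z^k)-\nabla R(z^{2n-2})\big]\cdot w_k. \tag{13}$$
This identity holds for the truncations of any vector. We bound its three terms by (12), (R2) and (R1), respectively.

*Lemma 6:* On $\mathcal B$, $\sigma_{2n_1}<\sigma_*:=\varepsilon_1/L^2$.

*Proof:* Suppose not, and let $n_1<n\le n_2$. By (10) and monotonicity of $F$, $P(z^{2n})\le3/2+O(\delta)$. Since $NL^9/M$ is small, (1) gives
$$|c_{2n}|^2\ge\sigma_{2n}^2-O(\delta)\ge\sigma_{2n}^2/2.$$
Because $\xi_{2n}=\mathrm j\xi_{2n-1}$,
$$|c_{2n}|^2|x_n|^2=\sum_{k=2n-1}^{2n}(c_k\cdot\xi_k)^2. \tag{14}$$
Hence (9) implies $|x_n|^2\lesssim|z_n|^2+(E_{2n-1}^2+E_{2n}^2)/\sigma_*^2$.

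By Lemma 5, $\|\psi(Az^{2n-2})\|_2\lesssim L$. So (13) gives $|E_k|\lesssim L^{3/2}/\sqrt M+\delta(|x_n|+|z_n|)$. Summing over $n_1<n\le n_2$ yields
$$1/5\lesssim\varepsilon_0+NL^3/(M\sigma_*^2),$$
which is false for our choice of constants. $\square$

### B. Instability of Slow Runs

*Lemma 7:* $\Pr(\mathcal B)\lesssim M^{-2}$.

*Proof:* We may assume that $\mathcal B$ is nonempty. Then (5) and Lemma 6 give $|x_n|^2\le3\sigma_*$ for $n\le n_1$, so $\|x_{(n_0,n_1]}\|^2\ge1/5$. Splitting this range dyadically and shortening one piece produces a deterministic interval $W=(J,J']$ with
$$n_0\le J<J'\le\min(2J,n_1),\qquad \frac1{10L}\le\|x_W\|^2\le\frac1L. \tag{15}$$

*Step 1: A perturbation of the data.* Put
$$q=x_W-\frac{\|x_W\|^2}{\|x_{>J'}\|^2}\,x_{>J'},\qquad \zeta=\frac{\psi(Az^{2J})}{|\psi(Az^{2J})|},\qquad A^\omega=A+\omega\zeta q^H,$$
with $0/0=0$. We have $\|q\|\le1$ and $q\perp V_J$. The perturbation therefore preserves $v$, the first $J$ columns, $z^{2J}$ and $\zeta$. In particular, $(A^\theta)^\omega=A^{\theta+\omega}$.

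Let $\Theta=\{iM^{-5}:1\le i\le M^2\}$. Given $\mathcal G_J$, the map $A\mapsto A^\omega$ translates the remaining standard Gaussian variables by a vector of length at most $\omega\sqrt M$. For $\omega\in\Theta$, the laws of $A$ and $A^\omega$ thus differ by $O(M^{-5/2})$ in total variation.

Use primes for the run on $A'=A^\omega$. For $n\in W$, the two vectors
$$\psi(Az^{2n-2})-\psi(Az'^{\,2n-2}),\qquad \psi(A'z'^{\,2n-2})-\psi(Az'^{\,2n-2}) \tag{16}$$
are $\mathcal G_{n-1}$-measurable. Let $\mathcal B'\subset\mathcal B$ be the set on which (12) also holds for both vectors, for all $n\in W$ and $\omega\in\Theta$. Then $\Pr(\mathcal B\setminus\mathcal B')\le M^{-10}$. We shall prove
$$A\in\mathcal B',\ \omega\in\Theta\quad\Longrightarrow\quad A^\omega\notin\mathcal B. \tag{17}$$
Given (17), the $M^2$ events $\{A^\theta\in\mathcal B'\}$, $\theta\in\Theta$, are disjoint. Each has probability at least $\Pr(\mathcal B')-O(M^{-5/2})$, and the lemma follows.

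Suppose, then, that $A\in\mathcal B'$ and $A'\in\mathcal B$. For $2J<k\le2J'$, Lemmas 2, 4 and 6 give
$$(J/M)^{1/3}\lesssim\sigma_k,\sigma_k'\le\sigma_*,\qquad 2|x_n|^2\le5\min(\sigma_k,\sigma'_k). \tag{18}$$
Since $\|(A'-A)z'^{\,k}\|_\infty\le2\omega$, we have $z'^{\,k}\in\mathcal K$. By Lemma 5, also $\|Az'^{\,2n-2}\|_\infty\lesssim L$.

*Step 2: The perturbation acts as a shift of $c$.* Let $\kappa=\|\psi(Az^{2J})\|_1$, so that $1\lesssim\kappa\lesssim1$. Put $Y_k=\psi(A'z'^{\,k})-\psi(Az'^{\,k})$. Since $A'w_k=Aw_k+\omega\xi_k\zeta$, stationarity in the primed run reads
$$8\sigma'_kt'_k-4(c'_k-\omega\kappa/4)\cdot\xi_k+E_k(z')+g_k=0. \tag{19}$$
Here $E_k$ is still defined using $A$, and
$$g_k=\omega\,\mathrm{Re}\big[\xi_k\big(\langle\psi(A'z'^{\,k})^*\zeta\rangle-\kappa\big)\big]+\mathrm{Re}\langle Y_k^*Aw_k\rangle .$$
We have $\|z'^{\,k}-z^{2J}\|^2\le\sigma'_k$. The Lipschitz bound in the proof of Lemma 4, applied to $A'$, shows that the first term is $O(\omega|x_n|\sqrt{\sigma'_k})$.

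For the second term, write $A'z'^{\,k}=Az'^{\,k}+\omega\beta_k\zeta$ with $\beta_k=q^Hz'^{\,k}$. Then
$$|\beta_{2n-2}|\le\|x_W\|\sqrt{\sigma'_k},\qquad|\beta_k-\beta_{2n-2}|\le|x_n|\sqrt{\sigma'_k}.$$
The first and second derivatives of $\psi(u)$ are $O(|u|^2+b)$ and $O(|u|)$. As $|\zeta|\le1$, Hölder's inequality gives
$$\|Y_{2n-2}\|_2\lesssim\omega|\beta_{2n-2}|,\qquad\|Y_k-Y_{2n-2}\|_2\lesssim\omega|\beta_{2n-2}||z'_n|+\omega|\beta_k-\beta_{2n-2}|.$$
Apply (11) and (12) to $Y_{2n-2}$, and Cauchy–Schwarz to the difference. The result is
$$|g_k|\lesssim\omega\sqrt{\sigma'_k}\,\Big(|x_n|+\|x_W\|\big(|z'_n|+\sqrt{L/M}\big)\Big).$$
By (15),
$$\sum_{2J<k\le2J'}g_k^2/\sigma'_k\lesssim\omega^2/L. \tag{20}$$

*Step 3: The sampling errors of the two runs are close.* Consider the first vector in (16), and let $h=z^{2n-2}-z'^{\,2n-2}$. Its entries are $O(L)|Ah|$ outside $S(z^{2n-2})\cup S(z'^{\,2n-2})$ and $O(L^2)|Ah|$ on that set. By Lemma 1(d), its $\|\cdot\|_2$-norm is $O(L\|h\|)$. Subtracting the two instances of (13) gives
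$$|E_k(z)-E_k(z')|\lesssim\Big(\frac{L^{3/2}}{\sqrt M}+\delta_{J'}(|x_n|+|z_n|)\Big)\|h\|+\delta_{J'}\big|[z^k-z'^{\,k}]_n\big|.$$
The norm $\|z^k-z'^{\,k}\|$ is nondecreasing in $k$. Therefore
$$\sum_{2J<l\le k}|E_l(z)-E_l(z')|^2\lesssim\frac{JL^3}M\|z^k-z'^{\,k}\|^2. \tag{21}$$

*Step 4: An invariant cone.* Let bars denote averages of the two runs, and define
$$d_k=t_k-t'_k,\qquad s_k=\sigma_k-\sigma'_k,\qquad\Gamma_k=c_k-c'_k+\omega\kappa/4.$$
Then $s_{2J}=0$, $s_k-s_{k-1}=2\bar t_kd_k$ and $\Gamma_k-\Gamma_{k-1}=\xi_kd_k$. Subtracting (19) from (9) gives
$$8\bar\sigma_kd_k+8s_k\bar t_k-4\Gamma_k\cdot\xi_k=\eta_k:=E_k(z')-E_k(z)+g_k. \tag{22}$$
Put
$$U_k=|\Gamma_{2J}|^2+\sum_{2J<l\le k}\bar\sigma_ld_l^2,\qquad H_k=\sum_{2J<l\le k}\eta_l^2/\bar\sigma_l.$$
By (18), (20) and (21), $H_k\lesssim\big(L^3(J/M)^{1/3}+1/L\big)U_k$. Our sample size assumption therefore gives $H_k\le U_k$.

Let $Q_k=2|\Gamma_k|^2-2s_k^2$. Multiplying (22) by $d_k$ yields the exact identity
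$$Q_k-Q_{k-1}=(8\bar\sigma_k+8\bar t_k^{\,2}-2|x_n|^2)d_k^2-\eta_kd_k.$$
By (18), the coefficient of $d_k^2$ is at least $3\bar\sigma_k$. Also $\sum_{2J<l\le k}|\eta_ld_l|\le\sqrt{H_kU_k}\le U_k$. Summation gives $Q_k\ge U_k$, and hence
$$|s_k|\le|\Gamma_k|,\qquad T_k:=U_k+H_k\le4|\Gamma_k|^2. \tag{23}$$

*Step 5: The runs must separate.* By (18) and (23),
$$|\Gamma_{2n-1}|\le|\Gamma_{2n}|+|x_n||d_{2n}|\lesssim|\Gamma_{2n}|.$$
Identity (14) holds with $\Gamma$ in place of $c$. Substitute (22) into it, divide by $|\Gamma_{2n}|^2$, and use (23) and $\bar\sigma_k\le\sigma_*$. This gives
$$|x_n|^2\lesssim\bar t_{2n-1}^{\,2}+\bar t_{2n}^{\,2}+\sigma_*\frac{T_{2n}-T_{2n-2}}{T_{2n}}.$$
Now sum over $n\in W$. We have $\sum\bar t_k^{\,2}\le\sigma_*$, $T_{2J}\gtrsim M^{-10}$ and $T_{2J'}\lesssim1$. Thus
$$\frac1{10L}\le\|x_W\|^2\lesssim\sigma_*\Big(1+\log\frac{T_{2J'}}{T_{2J}}\Big)\lesssim\frac{\varepsilon_1}L.$$
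This is false for small $\varepsilon_1$, which proves (17). $\square$

### C. Convergence to Global Minimum

*Theorem 2:* There are absolute constants $C,\gamma_0,\rho,\vartheta>0$ with the following property. Fix any unit vector $x\in\mathbb C^N$, let $M\ge CN\log^9N$, and run one interleaved cycle from $z^0=0$. With probability at least $1-CM^{-2}$ over $A$,
$$F(z^{2N})\le3/2-\gamma_0, \tag{24}$$
and the following hold with the same measurements.

(i) If the subsequent directions are chosen by the random or greedy rule, then
$$\mathbb E\,\mathrm{dist}^2(z^k)\le C(1-\rho/N)^{k-2N},\qquad k\ge2N.$$

(ii) If the cyclic rule is retained and $\max_n|x_n|^2\le\vartheta$, then $\mathrm{dist}^2\le\epsilon$ after $C\log^2N\,(N^2/M+\log(1/\epsilon))$ cycles, for every $0<\epsilon\le1/2$.

*Proof:* Lemma 1 and the inequality $\sigma_{2N}>\varepsilon_0$ hold together with the stated probability. This follows from (5) if some $|x_n|^2>3\varepsilon_0$, and from Lemma 7 otherwise.

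If $\sigma_1\ge\varepsilon_0/2$, then (10) gives (24). Otherwise, the updates $k\ge2$ with $\sigma_k\ge\varepsilon_0/2$ satisfy $\sum t_k^2\ge\varepsilon_0/2$. Split them into two groups and apply (4).

- An update with $|x_n|^2\le\varepsilon_0/2$ decreases $F$ by at least $\varepsilon_0t_k^2/2$.
- There are at most $4/\varepsilon_0$ other updates, and each decreases $F$ by at least $2t_k^4-O(\delta)t_k^2$, by (5).

One group has $\sum t_k^2\ge\varepsilon_0/4$. Using Cauchy–Schwarz for the second group, the total decrease is at least $\varepsilon_0^3/32-O(\delta)$ in either case. With (10), this proves (24) for $\gamma_0=\varepsilon_0^3/64$.

Theorem 1 is uniform over starting points, so it applies to the data-dependent point $z^{2N}$. It gives (i) and (ii). $\square$

*Remark 2:* With the random rule, Theorem 2 uses $O(N\log(1/\epsilon))$ updates and $O(MN\log(1/\epsilon))$ operations. Order $N$ updates are necessary. Indeed, if all $|x_n|$ are equal, any $k$ updates from zero leave $\mathrm{dist}^2\ge1-k/N$.

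## V. Conclusion

Exact coordinate minimization needs no step restriction to solve Gaussian phase retrieval. With order $N\log N$ samples, its randomized and greedy versions converge at a dimension-free rate per cycle below the saddle level, and its cyclic version converges geometrically when no entry dominates the signal. With a further polylogarithmic factor in the sample size, the first cycle from zero replaces spectral initialization.

We do not claim that the exponent nine or the term $N^2/M$ in the cyclic bound is optimal. Noisy measurements, and a random or greedy first cycle, remain to be analyzed.
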